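# The Worst-Case Capacity of Fair Bandit Traffic Signal Control on Two-Phase Corridor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The FCTSC algorithm of Shao et al. controls traffic signals by combining a contextual bandit with virtual queues. Its fairness and regret guarantees concern individual intersections and leave open how much traffic the network can carry. We answer this question for one-way corridors that each cross at most $h$ two-phase intersections. We assume Bernoulli arrivals, discharge probabilities in $[1/2,1)$, unlimited queue storage, a common minimum green fraction $0<f<1/2$, and reward estimates that converge to the truth. Alternating the two phases is stable at every load below $1/2$. In contrast, for every even $h\ge 2(1-f)/(1-2f)$, the load that FCTSC can guarantee for all large reward weights is exactly

$$f+\frac{2(1-2f)}{h+2}.$$

Below this value, every such network is stable. Just above it, we construct a planar network of almost identical intersections in which the number of vehicles diverges almost surely, although every agent is fair and has arbitrarily small regret per round.

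**Index Terms**—Traffic signal control, Contextual bandit, Fairness, Virtual queue, Network stability, Tight bound

## 1 Introduction

A traffic signal controller should keep queues from growing without bound whenever the roads can accommodate the demand. Max-pressure control has this property in standard queueing models [2]. Learning-based controllers often adopt pressure as a reward [3], but are assessed by other criteria.

Shao et al. [1] proposed one such controller, FCTSC. Each intersection selects the phase that maximizes $\eta$ times an estimated reward plus a sum of virtual queues. The virtual queues secure a prescribed fraction of green time for each movement. The regret bound in [1] contains a term of order $T/\eta$, so a small regret guarantee calls for a large weight $\eta$. The experiments in [1] report advantages that increase on larger road networks.

It is therefore natural to ask how far these guarantees can be extended to a guarantee on network capacity. Fairness alone supports loads below the minimum green fraction $f$. Going further raises two difficulties. Firstly, virtual queues can give green to an empty lane while the other lane waits, so stability results for work-conserving policies do not apply directly. Secondly, a counterexample cannot choose its own priorities. They must arise from the pressure reward, which favors the movement that discharges faster.

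We resolve both difficulties for the model of Section 3, which has two-phase intersections, one-way corridors and consistent reward estimates. Our contributions are the following:

- We give a spectral condition for the stability of FCTSC with $\eta\ge4/(1-2f)$. If corridors cross at most $h\ge2(1-f)/(1-2f)$ intersections, it covers every load below $f+2(1-2f)/(h+2)$.
- For even $h$, we show that this bound is exact. The counterexample is planar and time-invariant, and its discharge probabilities differ by an arbitrarily small $\epsilon$. It diverges almost surely from every initial state, under every tie-breaking rule.
- We show that the reward term causes the failure. The same network is stable for $\eta\le f/(2\epsilon)$ and unstable for every $\eta\ge1/\epsilon$.

Thus, in this model, the fairness floor $f$ is the best capacity guarantee that holds for all corridor lengths and all large $\eta$.

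## 2 Related Works

Virtual queues come from Lyapunov optimization [4], and Li, Liu and Ji [5] used them to impose minimum selection fractions on bandits. In [1], regret is evaluated on the contexts that the controller encounters. It does not charge the controller for the queues that its earlier decisions created.

Instability below nominal capacity goes back to Kumar and Seidman [6] and Rybko and Stolyar [7]. Our example uses their idea that one stream can starve another. Dai and Weiss [8] showed that instability is possible even when the classes at each station have equal service rates. Bramson [9] and Andrews [10] obtained instability at arbitrarily small loads under FIFO. Lämmer and Helbing [11] discussed the phenomenon for traffic lights and added a stabilizing rule to a local optimizer. Closest to our fluid model is the work of Ajmone Marsan et al. [12] on underload instability under strict priority and generalized processor sharing. Passing from fluid to stochastic instability is also an established method [13].

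On the positive side, Charny and Le Boudec [14] bound delays at server utilization below $1/(h-1)$. Lotker, Patt-Shamir and Rosén [15] prove stability of greedy packet protocols up to rate $1/(h+1)$. Both results assume work conservation. Our stability proof follows the fixed-point method of network calculus [16], [17], including its spectral radius criterion. The service bounds that we supply to it are specific to virtual queues.

To our knowledge, no earlier work gives the exact worst-case load of a virtual-queue fair bandit in a road network. Our upper and lower bounds coincide, including the constant, and they apply to the stochastic algorithm with learning.

## 3 System Overview and Problem

### 3.1 System Overview

**Definition 1 (Corridor Network).** A corridor network has finitely many one-way corridors. Corridor $j$ is a sequence of movements $(j,1),\dots,(j,h_j)$, where $h_j\le h$. The movements are partitioned into pairs $\{s,\bar s\}$ from different corridors. Each pair is an intersection, and each of its movements is a phase.

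Let $q_s(t)$ be the number of vehicles at $s$ at the start of round $t=0,1,\dots$. We call $s$ *occupied* if $q_s(t)>0$. Each intersection chooses green indicators $g_s(t)\in\{0,1\}$ with $g_s(t)+g_{\bar s}(t)=1$.

Then an arrival coin $a_s(t)\sim\mathrm{Bernoulli}(\lambda_s)$ and a discharge coin $c_s(t)\sim\mathrm{Bernoulli}(\mu_s)$ are drawn for every movement. The coins are independent of each other and of the past, with $\lambda_s\in[0,1)$ and $\mu_s\in[1/2,1)$. The queues evolve by

$$\begin{aligned}d_s(t)&=g_s(t)\,c_s(t)\,\mathbb I(q_s(t)>0),\\ q_{j,p}(t+1)&=q_{j,p}(t)+a_{j,p}(t)+d_{j,p-1}(t)-d_{j,p}(t),\end{aligned}\tag{1}$$

where $d_{j,0}=0$. Hence vehicles may join a corridor anywhere, and they follow it to its end. We write $|\cdot|$ for the $\ell_1$ norm.

**Definition 2 (Load and Stability).** Let $\underline\mu_j=\min_p\mu_{j,p}$. The load is $\rho=\max_j\sum_p\lambda_{j,p}/\underline\mu_j$. A controlled network is stable if, from every initial state,

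$$\lim_{K\to\infty}\sup_tP(|q(t)|>K)=0.$$

### 3.2 Bandit Control and Problem Formulation

The reward in [1] is the negative pressure, that is, outgoing minus incoming vehicles. We measure it at the end of a round and count a vehicle that has just left the network as outgoing. It then equals $2(d_s+d_{\bar s})$ plus terms that do not depend on the agent's current phase. Those terms cancel when phases are compared and when regret is computed.

We therefore use the normalized reward $d_s+d_{\bar s}\in[0,1]$. The mean reward of phase $s$ is

$$r_s(t)=\mu_s\,\mathbb I(q_s(t)>0).$$

It does not depend on the neighbors' current phases, so the fictitious play component of [1] has nothing to predict here.

Fix $0<f<1/2$ and $\eta>0$. FCTSC maintains virtual queues

$$Q_s(0)=0,\qquad Q_s(t+1)=[Q_s(t)+f-g_s(t)]^+.\tag{2}$$

It gives green to a maximizer of $\eta U_s(t)+Q_s(t)$, breaking ties arbitrarily. The index $U_s(t)\in[0,1]$ is computed from the information available at the start of the round.

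**Definition 3 (Consistency and Accuracy).** The indices are *consistent* if $U_s(t)-r_s(t)\to0$ almost surely for every $s$. Round $t$ is *accurate* if $\eta|U_s(t)-r_s(t)|\le f/8$ for every $s$.

Lemma 1 shows that the clipped LinUCB index of [1] is consistent when its context is the one-hot encoding of which movements at the intersection are occupied. With this context, the linear reward assumption of [1] holds exactly.

Our problem is to determine the *worst-case capacity* $\rho^*(f,h)$. It is the supremum of the values $\rho_0$ such that every corridor network with load below $\rho_0$ is stable under FCTSC, for all $\eta\ge4/(1-2f)$ and all consistent indices.

## 4 The Rosette Network

In this section, we construct the network that attains the worst case. The idea has three parts. Firstly, every two corridors cross twice, so a long platoon on one corridor holds all the others down to their fairness floors. Secondly, the crossings are ordered so that exactly one corridor is released when the platoon ends. Thirdly, a small side stream makes each platoon close the entrance of its predecessor, which suppresses leakage. As a result, all corridors share a single copy of the discretionary green time $1-2f$.

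Let $m\ge2$, $h=2m$ and $k=m+1$. There are $k$ corridors of length $2m$, indexed modulo $k$. The intersections are

$$\{(j,p),\ (j+p,\,2m+1-p)\},\qquad 1\le p\le m.\tag{3}$$

Positions $1,\dots,m$ are called *minor* and have $\mu_s=1-2\epsilon$. Positions $m+1,\dots,2m$ are called *major* and have $\mu_s=1-\epsilon$.

Choose $\nu>1/(m+1)$ and $\kappa>0$ with $\nu+\kappa<1/2$. The nonzero arrival rates are

$$\lambda_{j,1}=f+(1-2f)\nu,\qquad\lambda_{j,2m}=(1-2f)\kappa.$$

The load is therefore

$$\rho=\frac{f+(1-2f)(\nu+\kappa)}{1-2\epsilon}.\tag{4}$$

To see that the network is planar, draw corridor $j$ as the polar curve with radius $2+\cos(\varphi-2\pi j/k)$. Traverse it once counterclockwise from its outermost point. Measured from that point, it meets corridor $j+p$ at the angles $\pi p/k$ and $\pi+\pi p/k$. These are its positions $p$ and $m+p$. The first of these crossings has angle $\pi+\pi(k-p)/k$ on corridor $j+p$, which agrees with (3). No three curves meet, since the cosine takes each value at most twice per period.

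The smallest instance consists of three ring roads and six intersections.

## 5 Theoretical Analysis

We first record the local guarantees of FCTSC and prove the stability bound. We then analyze the rosette network.

For an interval of rounds $[u,v)$, let $\Delta=v-u$. We write $G_s$ for the number of green rounds of $s$, $H_s$ for the number in which $s$ is both green and occupied, and $D_s$ for the number of discharges. We say that $Q_s$ is *truncated* in round $t$ if

$$\ell_s(t):=Q_s(t+1)-\big(Q_s(t)+f-g_s(t)\big)>0.$$

Summing (2) gives

$$G_s=f\Delta+\sum_{t=u}^{v-1}\ell_s(t)+Q_s(u)-Q_s(v).\tag{5}$$

In an accurate round, the selection rule gives

$$\bar s\text{ is green}\ \Longrightarrow\ Q_s\le Q_{\bar s}+\eta(r_{\bar s}-r_s)+f/4.\tag{6}$$

### 5.1 Fairness, Regret and Learning

The first two parts of the next lemma are the standard guarantees [1], [5], specialized to our model.

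**Lemma 1.** In every corridor network, the following statements hold.

(a) $Q_s+Q_{\bar s}\le\eta+1$ at all times, and $G_s\ge f\Delta-\eta-1$ on every interval.

(b) Consider regret against any benchmark that gives each phase probability at least $f$ in each round. It is at most $T/\eta+o(T)$ almost surely for consistent indices, and at most $2T/\eta$ if all rounds are accurate.

(c) The clipped LinUCB index with the occupancy context is consistent.

*Proof.* (a) Let $s$ be green. If $Q_s\ge1-f$, the sum decreases by $1-2f$. Otherwise $Q_{\bar s}\le Q_s+\eta<\eta+1-f$, so the new sum is below $\eta+1$. Now apply (5).

(b) Let $p_s\ge f$ be the benchmark probabilities, and take sums over one intersection. The increase of $\frac12\sum Q_s^2$ in a round is at most

$$1+\sum Q_s(p_s-g_s)\le1+\eta\sum U_s(g_s-p_s).$$

Thus $\sum_{t<T}\sum_sU_s(p_s-g_s)\le T/\eta$. Replacing $U_s$ by $r_s$ proves both bounds.

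(c) Suppose that a phase has been selected $n$ times in a context, with total reward $X$. Its index there is $X/(n+1)+\alpha/\sqrt{n+1}$, clipped to $[0,1]$, where $\alpha$ is the exploration constant.

Whenever the context occurs, all coins of the next $\lceil(\eta+2)/f\rceil$ rounds are zero with a fixed positive probability. The context then persists, and both phases are selected by (a). By the conditional Borel–Cantelli lemma, both phases are selected infinitely often in every context that occurs infinitely often. The strong law of large numbers completes the proof. □

### 5.2 Stability Analysis

We say that $s$ *yields* if $\eta(\mu_{\bar s}-\mu_s)>f/2$. Let $\theta=(1-2f)/(1-f)$.

**Lemma 2.** Suppose that all rounds of $[u,v)$ are accurate and that $s$ is occupied throughout. There is a constant $C=C(f,\eta)$ with the following properties.

(a) If $s$ does not yield, then $G_s\ge\Delta/2-C$.

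(b) If $\eta\ge4/(1-2f)$, then $G_s\ge(1-f)\Delta-\theta H_{\bar s}-C$.

*Proof.* (a) Let $x=Q_{\bar s}-Q_s+3f/4$ and $\phi=[\lfloor x\rfloor+1]^+$. A green round of $s$ increases $\phi$ by at most one.

A green round of $\bar s$ requires $x\ge0$ by (6). It either decreases $x$ by one, or truncates $Q_{\bar s}$ and makes $x$ negative. In both cases, $\phi$ decreases by at least one. Hence $G_{\bar s}\le G_s+\phi(u)\le G_s+\eta+3$.

(b) Let $\Phi=(1-f)Q_{\bar s}+fQ_s$, $K=f\eta/2+1$ and $\hat\Phi=\min\{\Phi,K\}$. We claim that

$$(1-f)\ell_{\bar s}(t)\le(1-2f)\,\mathbb I(\bar s\text{ is green and occupied})+\hat\Phi(t+1)-\hat\Phi(t).\tag{7}$$

If $s$ is green, then $\ell_{\bar s}=0$ and $\Phi$ changes by $f\ell_s\ge0$, so (7) holds. If $\bar s$ is green, then $\Phi$ changes by $(1-f)\ell_{\bar s}-(1-2f)$, and there are three cases.

- If $\bar s$ is occupied and $\ell_{\bar s}=0$, then $\hat\Phi$ decreases by at most $1-2f$.
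- If $\bar s$ is occupied and $\ell_{\bar s}>0$, then $Q_{\bar s}<1-f$, and (6) gives $Q_s\le\eta/2+1$. Thus $\Phi\le K$ before and after the round, and (7) is an equality.
- If $\bar s$ is empty, then (6) gives $Q_{\bar s}\ge\eta/2-f/4$. There is no truncation, and $\Phi\ge(1-f)(\eta/2-1)\ge K$ before and after the round. Both sides of (7) vanish.

Summing (7) gives $\sum\ell_{\bar s}\le\theta H_{\bar s}+2K$. Apply (5) to $\bar s$ and use $G_s=\Delta-G_{\bar s}$. □

Let $B_{ji}$ count the yielding movements of corridor $j$ whose partners lie on corridor $i$. Let $\mathrm{sp}(B)$ be the spectral radius of this matrix.

**Theorem 1.** Let the indices be consistent, let $\eta\ge4/(1-2f)$, and put $\Lambda=\max\{\mathrm{sp}(B),1/\theta\}$. FCTSC is stable if

$$\rho<f+\frac{1-2f}{\Lambda+1}.\tag{8}$$

Moreover, $\mathrm{sp}(B)\le h/2$. If no movement yields, then $\rho<1/2$ suffices, with no lower bound on $\eta$.

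*Proof.* The symmetric matrix $B+B^\top$ has row sums at most $h$. For a unit Perron vector $x$ of $B$, we get $\mathrm{sp}(B)=\frac12x^\top(B+B^\top)x\le h/2$.

By (8), we can choose $0<\beta<1/\Lambda$ such that

$$\sigma:=\min\{\beta(1-f-\rho)-(\rho-f),\ 1/2-\rho\}>0.$$

If no movement yields, take $\beta=0$ and $\sigma=1/2-\rho$ instead. Define

$$W_{j,p}=\sum_{p'\le p}q_{j,p'}/\underline\mu_j,\qquad W_j=W_{j,h_j}.$$

Let $T_0$ be an almost surely finite time from which all rounds are accurate. Lemma 2 then holds on arbitrary occupied intervals with an additional error $T_0$.

Fix a time $t$ and a number $\zeta>0$. Let $X$ range over the martingales whose increments are $a_s-\lambda_s$ or $d_s-g_sr_s$, and set

$$\Xi_t=\max_X\ \max_{u\le v\le t}\big(|X(v)-X(u)|-\zeta(t-u)\big).$$

Azuma's inequality and a union bound give $P(\Xi_t>x)\le C_\zeta e^{-\zeta x}$, uniformly in $t$. Below, $\mathcal E(u)$ denotes $C(1+T_0+\Xi_t+\zeta(t-u))$. The constant $C$ may increase between lines, but it does not depend on $t$ or $\zeta$.

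Consider $s=(j,p)$ and $v\le t$, with $\bar s$ on corridor $i$. Let $u\le v$ be the smallest time such that $s$ is occupied throughout $[u,v)$. Then $q_s(u)\le2+|q(0)|$. Conservation of vehicles gives

$$\begin{aligned}W_{j,p}(v)&\le W_{j,p-1}(u)+\rho\Delta-G_s+\mathcal E(u),\\ H_{\bar s}&\le W_i(u)+\rho\Delta+\mathcal E(u).\end{aligned}$$

If $s$ does not yield, we apply Lemma 2(a). If it yields, we combine Lemma 2(b) and Lemma 1(a) with weights $\beta/\theta$ and $1-\beta/\theta$. This gives

$$G_s\ge f\Delta+\beta(1-f-\rho)\Delta-\beta W_i(u)-\mathcal E(u).$$

In both cases,

$$W_{j,p}(v)\le W_{j,p-1}(u)+\beta\,\mathbb I(s\text{ yields})W_i(u)-\sigma\Delta+\mathcal E(u).$$

We iterate from $p=h_j$ down to $p=1$ and obtain times $u_1\le\dots\le u_{h_j}\le v$ with

$$W_j(v)\le\beta\sum_{p:\,(j,p)\text{ yields}}W_{i(p)}(u_p)-\sigma(v-u_1)+\mathcal E(u_1).\tag{9}$$

Here $i(p)$ is the corridor crossed at position $p$. Now fix the constant $C$ in (9). Let $w=(I-\beta B)^{-1}\mathbf 1\ge\mathbf 1$, so that $\beta Bw=w-\mathbf 1$. Choose $\zeta=\sigma/(C\max_jw_j)$, and put

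$$M=\max_j\max_{v\le t}\big(W_j(v)/w_j-C\zeta(t-v)\big).$$

Substituting $W_i(u_p)\le w_i(M+C\zeta(t-u_1))$ into (9) gives

$$W_j(v)\le(w_j-1)M+w_jC\zeta(t-v)+C(1+T_0+\Xi_t).$$

At a pair $(j,v)$ attaining $M$, this reads $M\le C(1+T_0+\Xi_t)$. Since $W_j(t)\le w_jM$, the network is stable. □

The same proof shows that alternating the phases is stable for $\rho<1/2$, because it gives $G_s\ge\Delta/2-1$.

### 5.3 Wasted Green Time

We now turn to the rosette network. Its platoons must run at nearly full rate, so we need to bound the green time that FCTSC gives to empty lanes.

Divide time into blocks of $b=\lceil\epsilon^{-1/2}\rceil$ rounds. A block is *bad* if some discharge coin in it is zero, or some entrance $(j,1)$ receives fewer than $fb$ vehicles. Blocks are independent. Since $\epsilon b\to0$ and $\lambda_{j,1}>f$, the probability of a bad block tends to zero as $\epsilon\to0$. Let $E$ count the rounds of $[u,v)$ that lie in bad blocks.

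**Lemma 3.** Let $\epsilon$ be sufficiently small in terms of $m$, let $\eta\ge1/\epsilon$, and let all rounds of $[u,v)$ be accurate. There is a constant $C_0$, depending only on $m$, with the following properties.

(a) $D_s\ge f\Delta-C_0(\eta+E)$ for every $s$.

(b) If $q_s+q_{\bar s}>0$ throughout, then $D_s+D_{\bar s}\ge\Delta-C_0(\eta+E)$.

(c) If $s$ is major and occupied throughout, then $D_s\ge(1-f)\Delta-C_0(\eta+E)$.

*Proof.* (a) We prove the sharper bound

$$f\Delta-D_s\le\tfrac34\eta+(h+1)E.\tag{10}$$

For part (b), it is essential that the coefficient of $\eta$ stays below one along the whole corridor.

Let $\chi=\eta\epsilon+1$, and for $s=(j,p)$ define

$$\psi=\max\{f(Q_{\bar s}-Q_s+\chi+1),\ \ \chi+2-Q_s,\ \ 0\}.$$

Lemma 1(a) gives $\psi\le f\eta+\chi+2$. Writing $\psi'$ for the value after a round, we have four further facts.

1. If $s$ is green, then $\psi'\le\psi+1-f$. The first term rises by at most $f$, and the second by at most $1-f$.
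2. If $\bar s$ is green, then $\psi'\le[\psi-f]^+$. The second term falls by $f$. So does the first, unless $Q_{\bar s}$ is truncated. In that case the new first term is at most the positive part of the new second term.
3. If $\bar s$ is green and $s$ is occupied, then $\psi\ge f$ by (6).
4. If $s$ is green and empty, then $\psi'\le\chi+2$. Indeed, (6) with the roles reversed gives $Q_{\bar s}-Q_s\le1$ before the round.

For $u\le t\le v$, let $R_p(t)$ be $f(t-u)$ minus the number of discharges of $(j,p)$ in $[u,t)$. Define $R_0(t)$ in the same way from the arrivals at $(j,1)$. Let $M_p=\max_tR_p(t)$. Only bad blocks and the two partial blocks contribute positively to $R_0$, so $M_0\le b+E$.

By facts 1 and 2, $R_p+\psi$ does not increase when $s$ discharges, or when $\bar s$ is green and $\psi\ge f$. It increases by at most one when $s$ is green and occupied but its coin fails. This happens at most $E$ times.

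In every other round, facts 2–4 show that $s$ is empty and $\psi'\le\chi+2$. Emptiness implies $R_p(t)\le R_{p-1}(t)$, so $R_p+\psi\le M_{p-1}+\chi+3$ after that round. Therefore,

$$M_p\le\max\{f\eta,M_{p-1}\}+\chi+3+E.$$

We have $b\le2\sqrt\epsilon\,\eta$ and $\chi+3\le5\epsilon\eta$. Induction gives

$$M_p\le(f+2\sqrt\epsilon+5h\epsilon)\eta+(h+1)E,$$

which proves (10) for small $\epsilon$.

(b) Call a round *wasted at $s$* if $s$ is green and empty while $\bar s$ is occupied. By (6), such a round ends with $Q_s\ge\eta(1-2\epsilon)-1\ge\frac34\eta$.

Cut $[u,v)$ immediately before every round that starts with $Q_s=0$. Consider a piece that starts at $u'$ and contains $N>0$ wasted rounds, the last being $v'-1$. There is no truncation of $Q_s$ in $[u',v')$, and $G_s\ge D_s+N$ on this interval. Applying (5) and (10) to it gives

$$\tfrac34\eta\le Q_s(v')\le Q_s(u')+\tfrac34\eta+(h+1)E'-N,$$

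where $E'$ counts its rounds in bad blocks. Only the first piece can have $Q_s(u')>0$. Hence at most $\eta+1+(h+1)E$ rounds are wasted at $s$, and likewise at $\bar s$. Every other round at a nonempty intersection produces a discharge or lies in a bad block.

(c) If $\bar s$ is green, then (6) gives $Q_{\bar s}\ge\eta\epsilon-f/4\ge1-f$. Thus $Q_{\bar s}$ is never truncated, and (5) gives $G_{\bar s}\le f\Delta+\eta+1$. Finally, $D_s\ge\Delta-G_{\bar s}-E$. □

### 5.4 Fluid Analysis

We subtract the floor $f$ from all flows and divide by $1-2f$. A *fluid solution* on $[0,2]$ consists of Lipschitz queues $x_s\ge0$ and cumulative outputs $Y_s$ with $Y_s(0)=0$. The rates $y_s=\dot Y_s$ satisfy, almost everywhere,

$$\begin{aligned}&\dot x_{j,p}=\nu\,\mathbb I(p=1)+\kappa\,\mathbb I(p=2m)+y_{j,p-1}-y_{j,p},\qquad y_{j,0}=0,\\&y_s\ge0,\qquad y_s+y_{\bar s}\le1,\ \text{ with equality if }x_s+x_{\bar s}>0,\\&y_s=1\ \text{ if $s$ is major and }x_s>0.\end{aligned}\tag{11}$$

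At almost every time when $x_s=0$, the output rate of $s$ equals its input rate.

For $z=(z_0,\dots,z_m)$, let $\iota(z)$ be the state with mass $z_j$ at $(j,m-j)$ for $j<m$, mass $z_m$ at $(m,2m)$, and no other mass. Let $\Pi$ relabel each corridor $j$ as $j-1$, which is a symmetry of the network. Define the linear map

$$Fz=(z_1+\nu L,\ \dots,\ z_{m-1}+\nu L,\ \nu L,\ \kappa L),\qquad L=\frac{z_0}{1-\nu}.$$

Since $\nu>1/(m+1)$, there is a unique $\gamma>1$ with $\nu\sum_{i=1}^m\gamma^{-i}=1-\nu$. Set

$$z_j^*=\nu\sum_{i=1}^{m-j}\gamma^{-i}\quad(j<m),\qquad z_m^*=\kappa/\gamma.$$

Then $Fz^*=\gamma z^*$, and $L=1$ at $z^*$.

**Lemma 4.** There is a $\delta_0>0$ with the following property. Let $|z-z^*|\le\delta_0$ and $0<\delta\le\delta_0$. For every fluid solution with $|x(0)-\iota(z)|\le\delta$, there are a time $\tau\in[1/2,2)$ and a vector $z'$ such that

$$|z'-Fz|=O(\delta),\qquad|\Pi x(\tau)-\iota(z')|\le\delta.$$

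Moreover, $|x(t)|\ge z_1^*/2$ on $[0,\tau]$. The constants depend only on $m,\nu,\kappa$.

*Proof.* Let $\tau$ be the first zero of $x_{0,m}$, or $2$ if there is none. Then $\tau\ge z_0-\delta$, and we work on $[0,\tau]$. For $1\le j\le m$, call $(j,m+1-j)$ the *stop* of corridor $j$. By (3), its partner is $(0,m+j)$.

Firstly, we bound the flow through the stops. The partner of $(0,m)$ is $(m,m+1)$, so $y_{0,m}=1-y_{m,m+1}$. By (11),

$$y_{0,p}\ge y_{0,p-1}\quad(m<p<2m),\qquad y_{0,2m}\ge\min\{1,\ y_{0,2m-1}+\kappa\}.$$

It follows that

$$y_{j,m+1-j}\le y_{m,m+1},\qquad y_{m,1}\le[y_{m,m+1}-\kappa]^+\le(1-\kappa)y_{m,m+1}.\tag{12}$$

Positions $2,\dots,m+1$ of corridor $m$ initially hold at most $\delta$. They receive no side traffic because $m\ge2$. Thus $Y_{m,m+1}\le Y_{m,1}+\delta$, and (12) gives $Y_{m,m+1}\le\delta/\kappa$.

Hence each stop releases at most $\delta/\kappa$ in total. Applied to corridor $1$, this proves the lower bound on $|x(t)|$. Also $x_{0,2m}(t)\ge\kappa t-\delta/\kappa$, so $y_{m,1}=0$ after time $\delta/\kappa^2$.

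Secondly, we show that the leakage ends. Call $(j,p)$ *sheltered* if $1\le j\le m$ and $m+1-j<p<2m$. Each sheltered movement has total output at most $\delta+\delta/\kappa$. By (3), every minor movement with $p\ge2$ that is not a stop has a sheltered partner.

Consequently, whenever a sheltered queue is positive, the sheltered movements have total output rate at least one. This can last only $O(\delta)$ time in total. So all sheltered queues are empty at some time $t_1$ with $\delta/\kappa^2<t_1=O(\delta)$.

After $t_1$, the sheltered part of corridor $m$ has no input, so $y_{m,m+1}=0$. By (12), all stops have zero output. All sheltered movements therefore remain empty, with zero output, until $\tau$.

Thirdly, we follow the remaining mass. For $0\le j<m$, the intersection $\{(j,1),(j+1,2m)\}$ has input rate $\nu+\kappa$ after $t_1$. It drains at rate $1-\nu-\kappa$ and then stays empty. For $j<m-1$, it is empty by time $O(\delta)$. For $j=m-1$, it is empty by time

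$$\frac{z_{m-1}+z_m}{1-\nu-\kappa}+O(\delta).\tag{13}$$

For $0\le j\le m-2$, positions $2,\dots,m-j$ have sheltered partners. After time $O(\delta)$, they form a line of unit-rate servers with input rate $\nu$. The content of any initial segment of this line decreases at rate $1-\nu$ while it is positive.

For $j=0$, positions $1,\dots,m-1$ are thus empty after time $O(\delta)$, and $\tau=L+O(\delta)$. For $1\le j\le m-2$, the line is empty by time

$$\frac{z_j}{1-\nu}+O(\delta).\tag{14}$$

At $z^*$, the leading term of (13) is below one because $\nu+\kappa<1/2$. The leading term of (14) is below one because $z_j^*<z_0^*$. For small $\delta_0$, all these times therefore precede $\tau$.

We can now list the mass at time $\tau$. The stop of corridor $j$ holds $z_j+\nu L+O(\delta)$ for $1\le j<m$, and the stop of corridor $m$ holds $\nu L+O(\delta)$. Movement $(0,2m)$ holds $\kappa L+O(\delta)$, since it gains mass at rate $\kappa$ after $t_1$. These amounts define $z'$.

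The only other mass is at $(0,p)$ with $m<p<2m$. Those queues are nonincreasing, so they hold at most $\delta$ in total. □

### 5.5 Instability Analysis

**Theorem 2.** Fix $0<f<1/2$ and parameters $m,\nu,\kappa$ as in Section 4. For every sufficiently small $\epsilon>0$ and every $\eta\ge1/\epsilon$, FCTSC has the following behavior on the rosette network.

(a) Suppose that all rounds are accurate. There is an initial state with at most $C\eta$ vehicles from which, with probability at least $0.99$, $|q(t)|\ge ct$ for all $t$. The constants $C,c>0$ do not depend on $\eta$.

(b) If the indices are consistent, then $|q(t)|\to\infty$ almost surely from every initial state.

*Proof.* *Step 1: an invariant set.* The restriction of $F$ to its first $m$ rows and columns is nonnegative and irreducible, with a positive diagonal entry. The last column of $F$ is zero. By the Perron–Frobenius theorem, $\gamma$ is a simple eigenvalue of $F$, and all other eigenvalues have smaller modulus.

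On the complementary invariant subspace $V$, choose a norm and a number $\gamma_1\in(1,\gamma)$ such that $\|Fe\|\le\gamma_1\|e\|$. Let

$$Z=\{z^*+e:\ e\in V,\ \|e\|\le\delta_1\},$$

where $\delta_1>0$ is small enough for Lemma 4 to apply on $Z$.

For $z\in Z$, the vector $z'$ in that lemma equals $\gamma'z^*+e'$, with $\gamma'=\gamma+O(\delta)$ and $\|e'\|\le\gamma_1\delta_1+O(\delta)$. Fix $\delta$ so small that always $\gamma'\ge\gamma_1$ and $z'/\gamma'\in Z$. Define

$$\mathcal K=\{x\ge0:\ \mathrm{dist}(x,\iota(Z))\le\delta\},\qquad\delta'=\min\{(\gamma_1-1)\delta,\ z_1^*/4\}.$$

The set $\mathcal K$ is compact. For every fluid solution starting in it, and every $\tilde x\ge0$,

$$|\tilde x-x(\tau)|\le\delta'\ \Longrightarrow\ \Pi\tilde x/\gamma'\in\mathcal K.\tag{15}$$

*Step 2: fluid approximation.* For a starting time $t_0$ and a scale $n$, set

$$\hat x(t)=\frac{q(t_0+\lfloor nt\rfloor)}{(1-2f)n}.$$

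We claim that there is a $\xi>0$, independent of $\epsilon$ and $\eta$, with the following property. Suppose that $\hat x(0)\in\mathcal K$ and $n\ge\eta/\xi$. Suppose also that on $[t_0,t_0+2n)$ all rounds are accurate, $E\le\xi n$, and all arrival counts on subintervals are within $\xi n$ of their means. Then $\hat x$ is uniformly within $\delta'$ of a fluid solution starting in $\mathcal K$.

Otherwise, take a sequence of counterexamples with $\xi\to0$, so that $n\to\infty$. Consider the scaled outputs $(D_s-f\Delta)/((1-2f)n)$ over $[t_0,t_0+\lfloor nt\rfloor)$. These outputs and $\hat x$ change by $O(1/n)$ per round. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to Lipschitz functions $(Y,x)$ with $x(0)\in\mathcal K$.

Equation (1) gives the balance equations in (11) and the bound $y_s+y_{\bar s}\le1$. Lemma 3(a) gives $y_s\ge0$. If a limiting queue is positive at some time, the corresponding discrete queue is eventually positive throughout a fixed scaled neighborhood of that time. Lemma 3(b) and (c) then give the remaining conditions. The limit is thus a fluid solution, a contradiction.

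*Step 3: iteration.* Let $\Gamma=2\gamma_1/(\gamma_1-1)$. Take $\epsilon$ so small that Lemma 3 applies and a block is bad with probability below $\xi/\Gamma$.

Let $\Omega(n_0)$ be the event that, for every $n\ge n_0$, the interval $[0,\Gamma n)$ has $E\le\xi n$ and all arrival counts on its subintervals are within $\xi n$ of their means. This event depends only on the coins. By the strong law of large numbers, $P(\Omega(n_0))\to1$ as $n_0\to\infty$.

Suppose that $\Omega(n_0)$ holds, $n_0\ge\eta/\xi$, and $q(0)\in(1-2f)n_0\mathcal K$. Starting from $t_0=0$, Step 2 and (15) inductively give times $t_i$ and scales $n_i$ with

$$\Pi^iq(t_i)\in(1-2f)n_i\mathcal K,\qquad n_{i+1}\ge\gamma_1n_i,\qquad\lfloor n_i/2\rfloor\le t_{i+1}-t_i\le2n_i.$$

The induction continues because $t_i+2n_i\le2\sum_{l\le i}n_l\le\Gamma n_i$. For $t_i\le t\le t_{i+1}$, Lemma 4 gives

$$|q(t)|\ge\frac{(1-2f)z_1^*}{4}\,n_i\ge\frac{(1-2f)z_1^*}{4\Gamma}\,t.$$

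Take $n_0$ to be a sufficiently large constant times $\eta$, and let $q(0)$ be $(1-2f)n_0\iota(z^*)$ rounded to integers. This proves (a). The argument does not require the virtual queues to start at zero. It uses only their bound in Lemma 1(a).

*Step 4: arbitrary initial states.* Assume first that all rounds after a deterministic time are accurate. Suppose that $|q(t)|\le K$ at a later time $t$. For large $n_0$, depending on $K$, adding the rounded vector from Step 3 to $q(t)$ gives a state in $(1-2f)n_0\mathcal K$.

We can add this vector by prescribing finitely many rounds of coins. To add one vehicle at $(j,p)$, let one vehicle arrive at $(j,1)$. Then let positions $1,\dots,p-1$ discharge once each, in order, with all other coins zero. By Lemma 1(a), each wait for green is bounded. Each prescribed round has probability bounded away from zero, since all coin probabilities are below one.

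We then apply Step 3 to the subsequent coins. Let $\mathcal D=\{|q(t)|\to\infty\}$, and let $\mathcal F_t$ be the history up to time $t$. We obtain a constant $p_K>0$ such that

$$P(\mathcal D\mid\mathcal F_t)\ge p_K\quad\text{whenever }|q(t)|\le K.$$

Outside $\mathcal D$, some bound $|q(t)|\le K$ holds infinitely often. But Lévy's zero-one law gives $P(\mathcal D\mid\mathcal F_t)\to0$ almost surely there. Hence $P(\mathcal D)=1$.

Finally, consider arbitrary consistent indices. Modify the controller after time $T$ by substituting $r_s$ for $U_s$ in every inaccurate round. The modified system diverges almost surely. With the same coins, it coincides with the original system on an event whose probability tends to one as $T\to\infty$. This proves (b). □

**Theorem 3.** For $0<f<1/2$ and every even $h\ge2(1-f)/(1-2f)$,

$$\rho^*(f,h)=f+\frac{2(1-2f)}{h+2}.\tag{16}$$

The value is unchanged if only planar networks are allowed.

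*Proof.* The condition on $h$ gives $\Lambda\le h/2$ in Theorem 1, so every smaller load is stable. It also gives $m=h/2\ge2$.

Choose $\nu$ close to $1/(m+1)$, then $\kappa$ small, and then $\epsilon$ small. By (4), the load of the rosette network is arbitrarily close to the right-hand side of (16). By Theorem 2, this planar network is unstable for all large $\eta$. □

## 6 Performance Implications

For $f\le1/3$, Theorem 3 covers every even $h\ge4$. Table 1 evaluates (16). Its entries are worst cases over corridor networks, and they do not predict performance on the particular grids simulated in [1].

TABLE 1: Worst-case capacity computed from (16)

| Controller | $h=4$ | $h=8$ | $h=16$ | $h=28$ | $h\to\infty$ |
|---|---|---|---|---|---|
| FCTSC, $f=0.05$ | 0.350 | 0.230 | 0.150 | 0.110 | 0.050 |
| FCTSC, $f=0.10$ | 0.367 | 0.260 | 0.189 | 0.153 | 0.100 |
| FCTSC, $f=0.25$ | 0.417 | 0.350 | 0.306 | 0.283 | 0.250 |
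| Alternating phases | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |

The results also constrain the choice of $\eta$. For small $\epsilon$, the rosette network has load below $1/2$. No movement yields when $\eta\le f/(2\epsilon)$, so Theorem 1 gives stability. Raising $\eta$ to $1/\epsilon$ improves the regret bound, but Theorem 2 shows that it destroys stability.

The failure is also visible over a finite horizon. Take $\eta=\sqrt T$ with accurate indices and large $T$. By Lemma 1, every agent has regret $O(\sqrt T)$ and misses its green quota by $O(\sqrt T)$. By Theorem 2(a), a suitable initial backlog of $O(\sqrt T)$ vehicles nevertheless grows to $\Omega(T)$ with probability at least $0.99$.

## 7 Conclusion

We have determined the worst-case capacity of FCTSC on two-phase corridor networks with consistent reward estimates. For even $h\ge2(1-f)/(1-2f)$, it exceeds the fairness floor by exactly $2(1-2f)/(h+2)$. A sharper analysis of FCTSC therefore cannot provide a larger guarantee in this model. The exact value for odd $h$ remains open, as does the capacity with turning splits or more than two phases. Our theorems do not cover indices that remain biased, such as a misspecified regression on raw vehicle counts.
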